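# Under Lattice Hardness, Oblivious Outliers Can Make the Largest Component of a Mixed Regression as Costly as the Smallest

Claude

*Autonomous unpublished manuscript*

## Abstract

We study mixed linear regression with a fixed number $K\ge2$ of components and standard Gaussian covariates in $\mathbb R^d$. Component $k$ supplies a share at least $p_k$ of nearly noiseless samples, where $p_1\ge\dots\ge p_K$. All other samples have arbitrary noise that is independent of the covariates. The proportions and the noise level are at least inverse polynomial in $d$, and the regression vectors are polynomially bounded.

Exhaustive search finds the dominant component from $\tilde O(d/p_1)$ samples. We give a polynomial-time method that finds all components from $\tilde O(d/p_K^4)$ samples. Assuming the hardness of continuous LWE, which follows from the worst-case quantum hardness of lattice problems, we prove that this can be optimal even for finding the dominant component alone.

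Specifically, for $p=(\alpha,\rho,\dots,\rho)$ and regression vectors of norm $O(\alpha/\rho)$, every polynomial-time method for that task needs $d^{1-\varepsilon}\min\{\rho^{-4},\alpha^{-e_K}\}$ samples, for every fixed $\varepsilon>0$. Here $e_2=4$, $e_4\ge6$ and $e_K\ge2(1-\ln2)(K-1)$. The constant $2(1-\ln2)$ is sharp: $\tilde O(d^{K+1})\,\alpha^{-2(1-\ln2)K-O(\log K)}$ samples suffice in polynomial time, however rare the other components are.

*keywords: mixture of linear models, robust regression, oblivious outliers, statistical-computational gap, learning with errors*

## 1 Introduction

In mixed linear regression (MLR), every response is produced by one of $K$ linear models, whose identity is hidden. Zilber and Nadler [ZN23] drew attention to imbalanced mixtures, and proposed to solve them sequentially. Their method, Mix-IRLS, extracts the dominant model by robust regression, discards its samples and repeats. In simulations it operates near the information limit $d/\min_kp_k$ and tolerates corrupted responses. They left the theory of this robustness open.

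The sequential approach rests on an appealing premise: the cost of finding the largest component should depend on its own proportion, and not on those of the rarer ones. In this paper we ask whether the premise survives outliers. We consider *oblivious* outliers, whose noise is arbitrary but independent of the covariates. This model includes responses that are replaced by independent random values, as in the simulations of [ZN23]. Throughout, $K$ is fixed, the covariates are standard Gaussian, and all parameters are polynomially bounded.

Statistically, the premise is correct. We show that computationally it is false, assuming the hardness of continuous learning with errors (CLWE). The following table lists the number of samples needed to find a component with a share $\alpha$ of clean samples.

| Setting | Number of samples |
|---|---|
| Any fixed $K$, exhaustive search | $\tilde O(d/\alpha)$ |
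| One regression with oblivious additive noise, polynomial time [GL20, dNS21] | $O(d/\alpha^2)$ |
| $p=(\alpha,\dots,\alpha)$, any fixed $K\ge2$, polynomial time | $d^{1\pm o(1)}/\alpha^4$ |
| $p=(\alpha,\alpha^{3/2},\alpha^{3/2},\alpha^{3/2})$, polynomial time | $d^{1\pm o(1)}/\alpha^6$ |
| $p=(\alpha,\alpha^W,\dots,\alpha^W)$ with $1\le W\le(1-\ln2)\lfloor K/2\rfloor$, polynomial time | $d^{1\pm o(1)}/\alpha^{4W}$ |

The last three rows are matching upper and lower bounds proved here. The lower bounds assume CLWE, and use regression vectors whose norms range from $1$ to the order of $p_1/p_K$. In these rows, finding the dominant component costs as much as finding all components, and the price is set by the rarest one.

This effect has a limit. If the other components may be arbitrarily rare and factors polynomial in $d$ are ignored, then under CLWE the optimal exponent of $1/\alpha$ is $2(1-\ln2)K+O(\log K)$.

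To see why rare components matter, note that the clean samples of a component form a thin spike around its hyperplane. We show that outliers can be arranged so that an efficient algorithm sees only a smooth cloud in place of the spike. Two clouds with opposite slopes cancel in the first moment, but not in the second. This gives the fourth power. The second moment can in turn be flattened by a wider pair of clouds with steeper slopes, and so on. A steeper pair has lower density, so it can hide only a smaller spike. The cascade is therefore available when the mixture is imbalanced, and impossible when it is balanced.

**Notation.** Write $[K]=\{1,\dots,K\}$ and $s_+=\max\{s,0\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. The densities of $\mathcal N(0,s^2)$ and $\mathcal N(0,I_d)$ are $\varphi_s$ and $\phi$. We write $\mathrm{He}_j$ for the probabilists' Hermite polynomial, or for the Hermite tensor when the argument is a vector. The notation $\tilde O$ hides powers of $\log d$. A quantity is *negligible* if it is $O(d^{-A})$ for every $A$.

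## 2 Problem Setup

We observe $n$ independent copies of $(x,y)$, where
$$
y=x^\top\beta_c+z,\qquad x\sim\mathcal N(0,I_d),\qquad (c,z)\text{ is independent of }x. \tag{1}
$$
The label $c$ takes values in $\{0,1,\dots,K\}$. We set $\beta_0=0$, so that label $0$ describes responses unrelated to $x$. For $p_1\ge\dots\ge p_K\ge0$, let $\mathcal M(p,\sigma,B)$ be the class of models (1) with
$$
\|\beta_k\|\le B,\qquad \mathbb P[c=k,\ |z|\le\sigma]\ge p_k\qquad\text{for all }k\in[K].
$$
The law of $(c,z)$ is otherwise arbitrary and unknown. An algorithm *recovers $\beta_k$ to accuracy $\xi$* if it outputs at most $K+1$ vectors, one of which is within $\xi$ of $\beta_k$.

We make the following standing assumptions.

- $K\ge2$ is fixed, $d\to\infty$, and $\sigma\le1\le B$.
- The numbers $B$, $1/\sigma$ and $1/p_k$ (for nonzero $p_k$) are at most $d^{C_0}$, for an arbitrary constant $C_0$.
- These parameters are efficiently computable from $d$, and are known to the algorithm.

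Constants, including exponents of running times, may depend on $K$, $C_0$ and the parameter $\varepsilon$ below. As is usual for CLWE, we ignore the rounding of real numbers to polynomially many bits.

Our lower bound uses one computational assumption.

**Assumption 2.1 (CLWE).** Let $s$ be uniform on the sphere of radius $\sqrt m$ in $\mathbb R^m$. Consider independent samples $(a,\ a^\top s+e\bmod1)$, with $a\sim\mathcal N(0,I_m)$ and $e\sim\mathcal N(0,m^{-2A})$. For every constant $A\ge1$, no polynomial-time algorithm distinguishes them, with constant advantage for all large $m$, from samples whose second entry is uniform and independent of $a$.

Bruna, Regev, Song and Tang [BRST21] proved that such a distinguisher yields polynomial-time quantum algorithms for the worst-case lattice problems GapSVP and SIVP, with polynomial approximation factors. In their normalization, their theorem requires a frequency $\gamma\ge2\sqrt m$ and a polynomially bounded ratio of frequency to noise. Here $\gamma=\sqrt{2\pi m}$. See [GVV22] for a classical reduction from LWE to CLWE.

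## 3 The Halving Method

The method maintains a list of candidates, and halves the error of the best one in each round. We first describe a single step.

For $N\ge4$, let
$$
\psi_{0,N}(s)=\mathbf 1\{\operatorname{dist}(s,N\mathbb Z)\le2\}-4/N .
$$
This function has period $N$ and mean zero. For $j\ge1$, let $\psi_{j,N}$ be the antiderivative of $\psi_{j-1,N}$ that has mean zero over a period. It is continuous and vanishes somewhere, so it is bounded by the integral of $|\psi_{j-1,N}|$ over a period. Hence $|\psi_{j,N}|\le8N^{j-1}$ for $j\ge1$.

Given a center $b$ and a radius $r$, define the scaled residual and its moments
$$
R=\frac{y-x^\top b}{r},\qquad M_{j,N}=N^{1-j}\,\mathbb E\big[\psi_{j,N}(R)\,\mathrm{He}_j(x)\big]. \tag{2}
$$
Fix a degree $J$ and a set of periods $\mathcal P$. Flatten each $M_{j,N}$, with $j\in[J]$ and $N\in\mathcal P$, into a matrix with $d$ rows. Place these matrices side by side to form a matrix $M$.

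> **Halve$(b,r,V)$**, where $V$ is a subspace.
> 1. Compute the empirical version $\hat M$ of $M$.
> 2. Let $V'$ be the span of $V$ and the top $K+1$ left singular vectors of $\hat M$.
> 3. Return all points $b+rv$, where $v$ ranges over a $\frac14$-net of the unit ball of $V'$.

We always have $\dim V\le K$, so the output has constant size.

> **The halving method**, for a target proportion $\alpha$.
> 1. Set $r=B$ and start from the zero candidate.
> 2. While $r>\sigma$: draw a fresh batch, replace each candidate by its children, and set $r\leftarrow r/2$.
> 3. *Filter.* On a fresh batch, keep the vectors $b$ for which at least a share $\alpha/4$ of the samples satisfy $|y-x^\top b|\le2\sigma$. Output a maximal subset of them with pairwise distances above $26\sigma/\alpha$.

We use two variants.

- In the **joint** variant, $\alpha=p_K$ and a candidate is a tuple $(b_1,\dots,b_K)$. Its children are the tuples whose $k$-th entry lies in Halve$(b_k,r,\operatorname{span}\{b_1,\dots,b_K\})$ for each $k$. The filter is applied to all entries.
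- In the **single** variant, $\alpha=p_1$ and a candidate is one vector $b$. Its children are Halve$(b,r,\operatorname{span}\{b\})$.

The values of $J$ and $\mathcal P$ are given in Appendix B.

**Remark 3.1 (Running time).** There are $O(\log d)$ rounds, each with constant branching. Hence both variants run in polynomial time. The polynomial is large, and we do not propose the method for practical use.

**Remark 3.2 (Exhaustive search).** Apply the filter with $\alpha=p_k$ to a $\sigma$-net of the ball of radius $B$. By Lemma B.2, this recovers $\beta_k$ to accuracy $27\sigma/p_k$ from $O(d\log d/p_k)$ samples. Thus oblivious outliers raise the information limit by at most a logarithmic factor.

## 4 Recovery Guarantees and a Matching Lower Bound

The first theorem recovers all the components. Its exponent does not grow with $K$.

**Theorem 4.1.** *Let $p_K>0$. For every model in $\mathcal M(p,\sigma,B)$, with probability $1-o(1)$, the joint variant recovers all of $\beta_1,\dots,\beta_K$ to accuracy $27\sigma/p_K$ from $O(d\log d/p_K^4)$ samples.*

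The second theorem recovers the dominant component, and allows $p_2=\dots=p_K=0$. Define
$$
E_K=(1-\ln2)\,\frac{K}{K-1}\,\big(K+2\lceil3\ln K\rceil\big)+1=(1-\ln2)K+O(\log K).
$$

**Theorem 4.2.** *Let $p_1>0$. For every model in $\mathcal M(p,\sigma,B)$, with probability $1-o(1)$, the single variant recovers $\beta_1$ to accuracy $O(\sigma/p_1)$ from $\tilde O(d^{K+1}p_1^{-2E_K})$ samples. If $K=2$, then $O(d\log d/p_1^4)$ samples suffice.*

To state the lower bound, let $h=\lfloor K/2\rfloor$ and define
$$
e(w)=4\min_{j\in[h]}\sum_{l=j}^h(2w_j-w_l)_+,\qquad e_K=\max_{1=w_1\le\dots\le w_h\le h}e(w). \tag{3}
$$
Then $e_2=e_3=4$. The choices $w=(1,\frac32)$ and $w=(1,\frac54,\frac{15}8)$ give $e_4\ge6$ and $e_6\ge\frac{15}2$.

In general, take $w_l=h/(h+1-l)$ and put $i=h+1-j$. The sum in (3) equals $h\sum_{s=1}^i(2/i-1/s)_+$. Its terms are nondecreasing in $s$, so it is at least $h\int_{i/2}^i(2/i-1/s)\,ds=h(1-\ln2)$. Therefore
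$$
e_K\ge4(1-\ln2)\lfloor K/2\rfloor. \tag{4}
$$

The following is our main result.

**Theorem 4.3.** *Suppose Assumption 2.1 holds, and fix $\varepsilon>0$. Let $p=(\alpha,\rho,\dots,\rho)$ with $0<\rho\le\alpha\le1/K$, and let $B\ge2^K\alpha/\rho$. No polynomial-time algorithm that uses*
$$
n\le d^{1-\varepsilon}\min\{\rho^{-4},\ \alpha^{-e_K}\}
$$
*samples recovers $\beta_1$ to accuracy $1/2$, with probability at least $1/10$, for all models in $\mathcal M(p,\sigma,B)$ with $\|\beta_1\|=1$ and all large $d$.*

Theorems 4.1 and 4.2 are proved in Appendix B, and Theorem 4.3 in Appendix C.

**Remark 4.4 (The role of imbalance).** Write $\rho=\alpha^W$, and let $\sigma\le\rho/54$.

- If $W\le e_K/4$, then Theorems 4.1 and 4.3 match up to a factor $d^{\varepsilon}\log d$. Finding $\beta_1$ alone then takes about $d/\rho^4$ samples, the same as finding all components.
- If $W>E_K/2$ is fixed and $1/\alpha$ is a large enough power of $d$, then Theorem 4.2 finds $\beta_1$ from polynomially fewer than $d/\rho^4$ samples.

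By (4), the transition occurs at $W=\frac{1-\ln2}{2}K+O(\log K)$. For $K=2$, the cost of the dominant component is $d^{1\pm o(1)}/\alpha^4$ for every $\rho$.

**Remark 4.5 (Few outliers).** The lower bound is informative when $\alpha$ is polynomially small in $d$, so that most samples are outliers. However, its proof allows label $0$ to carry any fixed share of the data between $1/2$ and $1$, with noise uniform on $[-\sigma,\sigma]$. The bound therefore persists when $99\%$ of the samples lie near one additional hyperplane. A sequential method then meets the obstacle in its second round.

**Comparison to prior work.** Without outliers, noiseless Gaussian MLR was solved with a cost exponential in $K$ by [LL18], quasi-polynomial by [DK20], and polynomial by [CQW27]. The guarantee of [ZN23] concerns two components, infinitely many samples and no outliers. Trimmed least squares [SS19] tolerates a corrupted share that is small relative to the mixture proportions. List-decodable regression [KKK19, RY20] allows fully adversarial outliers, but takes time $d^{\mathrm{poly}(1/\alpha)}$.

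Oblivious outliers have mostly been studied for a single regression. There, $O(d/\alpha^2)$ samples suffice in polynomial time [GL20, dNS21]. The work closest to ours is [DGKLP25], which proves a statistical query lower bound of $\tilde\Omega(\sqrt d/\alpha^2)$ for that problem. A related statistical query bound, for Gaussian outliers, appears in [CS26]. Both works treat exactly noiseless clean samples, whereas we need inverse polynomial noise. In return, Theorem 4.3 applies to all polynomial-time algorithms and has a nearly linear factor of $d$. We are not aware of earlier results that identify the exponent $4$ in this model, or the growth of the exponent with imbalance.

## 5 Summary and Discussion

For Gaussian MLR with fixed $K$, oblivious outliers and polynomially bounded parameters, all components can be found efficiently from $\tilde O(d/p_K^4)$ samples. Under CLWE, in the range of Remark 4.4, asking only for the dominant component saves essentially nothing. The joint variant is optimal in this range because it refines all components together. A poorly located rare component can mask a frequent one.

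Several questions remain. When $\rho<\alpha^{e_K/4}$ and $K>2$, our bounds differ by a power of $d$ and by $O(\log K)$ in the exponent of $\alpha$. We have not determined the optimal sample size for every vector $p$. The imbalanced hard instances use regression vectors of very different norms, and we do not know whether this is necessary. Finally, the reduction does not cover $\sigma=0$ with exact real inputs.

## A Additional Related Work

Several of our tools have precedents. Searching a net inside a spectral subspace goes back to [YCS14]. Shrinking the error round by round with moments appears in [LL18, DK20]. A fourth power also governs two-component MLR under heavy Gaussian noise [CYC14], where the barrier is statistical.

In the lower bound, the idea of hiding clean samples as one tooth of a comb is from [DGKLP25]. Rejection sampling from CLWE is from [BRST21]. Averaging combs over their period resembles the constructions for Massart halfspaces in [NT22, DKMR22]. Moment matching is standard in lower bounds for mixtures [WY20], and Lemma C.4 is a second moment argument of the kind used for spiked models [PWBM18].

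To our knowledge, the new ingredients are the multiscale cancellation of Lemma C.3, its converse in Lemmas B.1 and B.3, and the replacement of powers of the secret projection by known polynomials in Step 3 of Appendix C.1.

## B Proof of Theorems 4.1 and 4.2

We use three auxiliary lemmas, proved in Appendix B.2.

**Lemma B.1.** *Consider a call Halve$(b,r,V)$ with $r\ge\sigma$, $\|\beta_k-b\|\le r$ and $\|\hat M-M\|\le\eta/2$. Let $v\perp V'$ be a unit vector, and put $a_l=v^\top(\beta_l-b)/r$ for $0\le l\le K$. Let $P(a)=\sum_{j=1}^JP_ja^j$ be nonnegative at $a_0,\dots,a_K$. Then for every $N\in\mathcal P$,*
$$
\frac{p_k}2P(a_k)-\frac4N\max_lP(a_l)\le\eta\sum_{j=1}^J|P_j|N^{j-1}. \tag{5}
$$

**Lemma B.2.** *Apply the filter to a set $\mathcal L$, using $C\log(d|\mathcal L|)/\alpha$ fresh samples. With probability $1-o(1)$, its output has at most $K+1$ vectors, and contains a vector within $27\sigma/\alpha$ of every $\beta_k$ with $p_k\ge\alpha$ and $\operatorname{dist}(\beta_k,\mathcal L)\le\sigma$.*

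**Lemma B.3.** *For any collection of at most $K$ real numbers $w_l$, there is $w\ge1$ such that*
$$
2w+\sum_{l:\,w_l>w}(2w-w_l)_+\le E_K.
$$

### B.1 Proof of the theorems

Call a candidate *accurate* if it is within $r$ of its target, entry by entry in the joint variant. The initial candidate is accurate. In each round, fix the first accurate candidate, which is independent of the fresh batch. We show that it has a child that is accurate at radius $r/2$. Lemma B.2 then completes the proofs.

It suffices to show that $|a_k|\le1/4$ for every unit $v\perp V'$. In that case $(\beta_k-b)/r$ is within $1/4$ of the unit ball of $V'$, and hence within $1/2$ of the net. So suppose that $1/4<|a_k|\le1$ for some $v$. In each case below we deduce a lower bound on $\eta$, and choose the batch size to violate it.

*Concentration.* Let $n_0$ be the batch size, and recall that $|N^{1-j}\psi_{j,N}|\le8$. If $J=2$ and there is one period, then Bernstein's inequality and a union bound over a net of the sphere give
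$$
\|\hat M-M\|\le C\sqrt{d/n_0}\quad\text{with probability at least }1-e^{-d},\qquad\text{for }n_0\ge d. \tag{6}
$$
In general, every entry of $\hat M$ has variance $O(1/n_0)$, so
$$
\mathbb E\|\hat M-M\|^2\le C|\mathcal P|\,d^J/n_0. \tag{7}
$$

*Proof of Theorem 4.1.* Take $J=2$ and the single period $N=256/p_K$. Since $v$ is orthogonal to all the $b_l$, we have $a_0=0$ and $|a_l|=|v^\top(\beta_l-b_l)|/r\le1$ for $l\in[K]$. With $P(a)=a^2$, inequality (5) gives $p_K/32-p_K/64\le\eta N$. Thus $\eta\ge2^{-14}p_K^2$. By (6), batches of size $Cd/p_K^4$ rule this out in all rounds. ∎

*Proof of Theorem 4.2.* Decreasing $p_1$ if needed, assume $\alpha=p_1\le1/2$. Since $v\perp b$, we have $a_0=0$. Replacing $v$ by $-v$ if needed, assume $1/4<a_1\le1$.

First let $K=2$. Take $J=2$ and $N=1024/\alpha$. If $|a_2|\le2$, use $P(a)=a^2$. Otherwise use $P(a)=a(1-a/a_2)$, which vanishes at $a_0$ and $a_2$ and has $P(a_1)\in[\frac18,\frac32]$. In both cases (5) gives $\alpha/64\le\eta N$. By (6), batches of size $Cd/\alpha^4$ suffice.

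For general $K$, take $J=K+1$, and let $\mathcal P$ consist of the powers of two in $[4,\,2^{2K+11}\alpha^{-E_K}]$. For each nonzero $a_l$, define $w_l$ by $|a_l|=2\alpha^{1-w_l}$. Let $w$ be given by Lemma B.3, and set
$$
T=2\alpha^{1-w}\ge2,\qquad P(a)=a^2\prod_{l:\,|a_l|>T}\Big(1-\frac a{a_l}\Big).
$$
The degree of $P$ is at most $K+1$. We have $0\le P(a_l)\le2^KT^2$ for all $l$, and $P(a_1)\ge2^{-K-4}$.

Let $N$ be the least power of two that is at least $2^{2K+8}T^2/\alpha$. Then $N\le2^{2K+11}\alpha^{1-2w}$, so $N\in\mathcal P$ because $2w\le E_K$. Now (5) gives
$$
2^{-K-6}\alpha\le\eta N\prod_{|a_l|>T}\Big(1+\frac N{|a_l|}\Big)\le C\eta\,\alpha^{1-2w}\prod_{w_l>w}\alpha^{-(2w-w_l)_+}\le C\eta\,\alpha^{1-E_K}.
$$
Thus $\eta\ge\alpha^{E_K}/C$. Take $n_0=Cd^{K+1}\alpha^{-2E_K}\log^3d$. By (7) and Markov's inequality, each round fails with probability $O(1/\log^2d)$, and there are $O(\log d)$ rounds. ∎

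### B.2 Proofs of the lemmas

*Proof of Lemma B.1.* Let $\delta_l=(\beta_l-b)/r$, so that $R=x^\top\delta_c+z/r$. Condition on $(c,z)$ and apply Gaussian integration by parts $j$ times. This gives
$$
N^{j-1}M_{j,N}=\sum_{l=0}^K\mu_l\,\delta_l^{\otimes j},\qquad\mu_l=\mathbb E\big[\mathbf 1\{c=l\}\,\psi_{0,N}(R)\big].
$$
The weights $\mu_l$ do not depend on $j$.

It follows that $M$ has rank at most $K+1$. By Weyl's inequality, the $(K+2)$-th singular value of $\hat M$ is at most $\eta/2$, and so $\|v^\top M\|\le\eta$. Hence $|\sum_l\mu_la_l^j|\le\eta N^{j-1}$, and $\sum_l\mu_lP(a_l)$ is at most the right side of (5).

On the other hand, $\mu_l\ge\mathbb P[c=l,\,|R|\le2]-4\,\mathbb P[c=l]/N$. Since $\|\delta_k\|\le1$ and $\sigma\le r$,
$$
\mathbb P[c=k,\,|R|\le2]\ge p_k\,\mathbb P[|x^\top\delta_k|\le1]\ge p_k/2.
$$
As all $P(a_l)$ are nonnegative, $\sum_l\mu_lP(a_l)$ is at least the left side of (5). ∎

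*Proof of Lemma B.2.* Let $\pi(b)=\mathbb P[|y-x^\top b|\le2\sigma]$. If $\|b-\beta_k\|\le\sigma$ and $p_k\ge\alpha$, then $\pi(b)\ge\alpha/2$. Suppose instead that $b$ is farther than $13\sigma/\alpha$ from all of $\beta_0,\dots,\beta_K$. Given $(c,z)$, the residual is then Gaussian with standard deviation at least $13\sigma/\alpha$, so $\pi(b)\le4\alpha/(13\sqrt{2\pi})<\alpha/8$.

By Chernoff's bound and a union bound, all vectors of the first kind are kept, and none of the second. Two output vectors cannot both be within $13\sigma/\alpha$ of the same $\beta_l$, so there are at most $K+1$ of them. By maximality, every kept vector is within $26\sigma/\alpha$ of the output. ∎

*Proof of Lemma B.3.* Suppose the claim fails, and let $f(w)=w\cdot|\{l:w_l>w\}|$. For $w_l>w$ we have $(2w-w_l)_+=w-\int_w^{2w}\mathbf 1\{w_l>s\}\,ds$. Therefore
$$
f(w)\ge E_K-2w+\int_w^{2w}f(s)\,\frac{ds}s\qquad\text{for all }w\ge1.
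$$
Starting from $f\ge0$, induction on $I$ gives $f(w)\ge E_K\sum_{i<I}(\ln2)^i-2Iw$. Take $I=\lceil3\ln K\rceil$, so that $(\ln2)^I\le1/K$. Then
$$
K\ge f(1)\ge E_K\,\frac{1-1/K}{1-\ln2}-2I>K,
$$
a contradiction. ∎

## C Proof of Theorem 4.3

Let $q=\lceil13h/\varepsilon\rceil$. We consider dimensions $d=m^q$ with $m\to\infty$, and put $\ell=\log d$. Let $U$ be a uniformly random $d\times m$ matrix with orthonormal columns, and let $u$ be a uniform unit vector in its range. The reduction knows $U$ but not $u$. We write $t=x^\top u$.

The *phase oracle* takes $\omega\in[m,2m]$ and $\varsigma\in[d^{-2C_0-1},1/d]$. It returns a fresh pair
$$
\big(x,\ \ t+\varsigma\xi\bmod1/\omega\big),\qquad x\sim\mathcal N(0,I_d),\quad\xi\sim\mathcal N(0,1).
$$

We use four auxiliary lemmas, proved in Appendices C.2–C.5. The first restates the hardness assumption.

**Lemma C.1.** *Under Assumption 2.1, no polynomial-time algorithm, given $U$ and the phase oracle, outputs a vector within $1/2$ of $u$ with probability bounded away from zero for all large $m$.*

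The second lemma provides the spike. Fix a smooth bump density $v_0$ supported on $[1,2]$, and let $\omega/m$ have density $v_0$. Define the even function
$$
\Xi_\varsigma(z)=\mathbb E_\omega\Big[\frac1\omega\sum_{j\in\mathbb Z}\varphi_\varsigma(z-j/\omega)\Big].
$$
This is a comb with a random period. Averaging smears all of its teeth except the one at the origin.

**Lemma C.2.** *For $\varsigma$ in the above range:*

*(a) $\int_{-\varsigma}^{\varsigma}\Xi_\varsigma\ge1/(3m)$, and $\int_I\Xi_\varsigma\le C(1+|I|)$ for every interval $I$.*

*(b) $\sup_{|z|\ge1}|\Xi_\varsigma(z)-1|$ is negligible.*

*(c) With the phase oracle, one can efficiently sample from a law whose density is at negligible $L^1$ distance from $\phi(x)\,\mathbf 1\{|y|\le\ell\}\,\Xi_\varsigma(y-t)/(2\ell)$.*

The third lemma provides the clouds. For a vector $w$ as in (3) and a constant $\tau>0$, set
$$
T_l=2^{l-1}\alpha^{1-w_l},\qquad S_l=\frac{\tau T_l^2}{m\alpha},\qquad H_{ji}(y)=\mathrm{He}_{2i}(y/S_j)\,\varphi_{S_j}(y).
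$$
Then $T_1=1$ and $T_{l+1}\ge2T_l$. If $\alpha\le\tau/m^2$, then also $T_l/S_l\le1/m$.

**Lemma C.3.** *There are constants $0<\kappa_1\le\dots\le\kappa_h$, depending only on $h$ and with $\sum_l\kappa_l\le1/6$, such that the following holds whenever $\alpha\le\tau/m^2$. There are efficiently computable functions $g_l$ and numbers $\theta_{ji}$, for $j,l\in[h]$ and $i\ge1$, with*
$$
\tfrac12\kappa_l\varphi_{S_l}\le g_l\le\tfrac32\kappa_l\varphi_{S_l},\qquad|\theta_{ji}|\,m^i\le C\min\big\{1/m,\ m^{5h}\alpha^{e(w)/2}\big\}. \tag{8}
$$
*Moreover, for every fixed $L$,*
$$
\sum_{l=1}^h\big[g_l(y-T_lt)+g_l(y+T_lt)\big]=2\sum_{l=1}^hg_l(y)+\sum_{j=1}^h\sum_{i=1}^L\theta_{ji}\,t^{2i}H_{ji}(y), \tag{9}
$$
*up to a remainder whose $L^1(dy)$ norm is at most $C_L(|t|/m)^{2L+2}$.*

The last lemma shows that an even perturbation along random directions is statistically invisible.

**Lemma C.4.** *Fix $u$, and let $\mathsf P$ be a probability law with density $\phi(x)F(t,y)>0$. For each $(t,y)$, let $D(t,g,y)$ be an even polynomial in $g$ with mean zero under $g\sim\mathcal N(0,I_{m-1})$. Put $\Lambda^2=\mathbb E_{t,g}\int D^2/F\,dy$. For a uniformly random orthonormal $(m-1)$-frame $V$ in $u^\perp$, let $\mathsf P_V$ be the signed measure with density $\phi(x)[F(t,y)+D(t,V^\top x,y)]$. If $nm^2\Lambda^2=o(d)$, then*
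$$
\big\|\mathbb E_V\mathsf P_V^{\otimes n}-\mathsf P^{\otimes n}\big\|_1\to0.
$$

### C.1 Proof of the theorem

We first outline the argument. The hard model has slopes $\pm T_lu$, and each noise law is a cloud plus a spike. The phase oracle produces the spikes. The clouds depend on the secret only through the small terms $t^{2i}$ in (9). Simply dropping these terms would lose the factor $d$ in the bound. Instead, we replace them by functions of $\|U^\top x\|^2$, which the reduction knows. This plants a spurious signal in the other directions of $U$, and Lemma C.4 shows that it cannot be detected.

**Step 0: parameters.** Suppose that an algorithm as in the theorem exists. The class $\mathcal M$ shrinks as $\sigma$ decreases, so we may build the hard model with $\sigma$ replaced by $\min\{\sigma,1/d\}$.

Write $\rho=\alpha^W$. Take a maximizer in (3), and replace each $w_l$ by $\min\{w_l,W\}$. For indices with $w_j\le W$, the sum in (3) does not decrease. For the other indices it is at least $W$. Hence the new vector satisfies $e(w)\ge\min\{e_K,4W\}$, and
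$$
n\le d^{1-\varepsilon}\alpha^{-e(w)},\qquad T_l\le2^h\alpha/\rho\le B. \tag{10}
$$

Set $\tau=2^{-h}\kappa_1/100$. Suppose first that $\alpha>\tau/m^2$ for infinitely many $m$. Since $e(w)\le4h$, we have $n=o(d)$ along this sequence. Take $\beta_1$ uniform on the unit sphere, all other vectors zero, and no noise. Given the data and the labels, $\beta_1$ is uniform on a sphere of dimension at least $d-n-1$, whose radius tends to one in probability. A ball of radius $1/2$ has probability $o(1)$ under this law, so the algorithm fails. We may thus assume $\alpha\le\tau/m^2$ for all large $m$.

**Step 1: the hard model.** For $k\in[2h]$, let $l=\lceil k/2\rceil$ and define
$$
a_k=(-1)^{k+1}T_l,\qquad\beta_k=a_ku,\qquad\lambda_k=6mp_k/T_l,\qquad I_k=[-T_l\ell,\,T_l\ell].
$$
In particular $\beta_1=u$. In sums over $k$ below, $l$ always stands for $\lceil k/2\rceil$.

By (10), $p_kT_l\le2^h\alpha$, so $\lambda_k\le0.06\,\kappa_1/S_l$. Also $T_l\ell\le S_l$, and $\varphi_{S_l}\ge0.24/S_l$ on $[-S_l,S_l]$. Therefore
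$$
\lambda_k\mathbf 1_{I_k}\le\tfrac14\kappa_l\varphi_{S_l}. \tag{11}
$$
Give label $k$ the noise sub-density
$$
\nu_k(z)=g_l(z)+\lambda_k\big[\Xi_{\sigma/T_l}(z/T_l)-1\big]\mathbf 1\{|z|\le T_l\}.
$$
By (8) and (11), $\nu_k\ge\frac14\kappa_l\varphi_{S_l}$. By Lemma C.2(a), $\int_{-\sigma}^\sigma\nu_k\ge\lambda_kT_l/(3m)=2p_k$.

The remaining mass $1-2\sum_l\int g_l\ge1/2$ receives slope zero. If $K$ is odd, a part $2\rho$ of it gets label $K$, with $\beta_K=0$ and noise uniform on $[-\sigma,\sigma]$. The rest gets label $0$ and standard normal noise. Let $g_0$ be the combined noise sub-density of this mass.

The unnormalized density of $(x,y)$ is $\phi(x)F(t,y)$, where
$$
F(t,y)=g_0(y)+\sum_{k=1}^{2h}\nu_k(y-a_kt).
$$
Step 2 shows that its total mass is $Z=1+o(1/n)$. Thus for every $u$, the law $\mathsf P$ with density $\phi F/Z$ belongs to $\mathcal M(p,\sigma,B)$.

**Step 2: separating clouds from spikes.** Write $\approx$ for equality up to $o(1/n)$ in $L^1(\phi(x)\,dx\,dy)$.

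In the spike terms of $F$, we may replace $\mathbf 1\{|y-a_kt|\le T_l\}$ by $\mathbf 1_{I_k}(y)$. Indeed, if $|t|\le\ell-1$, the first set is contained in the second, and on their difference the bracket is negligible by Lemma C.2(b). The event $|t|>\ell-1$ has negligible probability, and on it both versions have $L^1(dy)$ norm $O(\ell)$ by Lemma C.2(a).

Since $n$ is polynomial in $m$, we can fix $L$ with $m^{-2L-2}=o(1/n)$. By (9),
$$
F\approx F_0(y)+\sum_{j=1}^h\sum_{i=1}^L\theta_{ji}\,t^{2i}H_{ji}(y)+F_1(t,y), \tag{12}
$$
where
$$
F_0=g_0+\sum_{k=1}^{2h}\big(g_l-\lambda_k\mathbf 1_{I_k}\big),\qquad F_1=\sum_{k=1}^{2h}\lambda_k\mathbf 1_{I_k}(y)\,\Xi_{\sigma/T_l}\Big(\frac{y-a_kt}{T_l}\Big).
$$
Each $H_{ji}$ integrates to zero. By Lemma C.2(c), the $k$-th term of $\phi F_1$ has mass $\lambda_k|I_k|$, up to a negligible error. Hence $Z=1+o(1/n)$.

**Step 3: a sampler that does not know $u$.** Define polynomials by $Q_0=1$ and
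$$
Q_i(s)=s^i-\sum_{j<i}\binom ij\,\mathbb E\big[(\chi^2_{m-1})^{i-j}\big]\,Q_j(s).
$$
By induction, $\mathbb E\,Q_i(s+\chi^2_{m-1})=s^i$, and $|Q_i(s)|\le C_i(s+m)^i$ for $s\ge0$. Let
$$
\tilde F=F_0(y)+\sum_{j=1}^h\sum_{i=1}^L\theta_{ji}\,Q_i(\|U^\top x\|^2)H_{ji}(y)+F_1(t,y). \tag{13}
$$
We claim that $\phi\tilde F$ can be sampled efficiently, up to negligible $L^1$ error.

Truncate the $(j,i)$ term of (13) to the event $\{\|U^\top x\|^2\le2m,\ |y|\le S_j\ell\}$. By Gaussian tail bounds, this is a negligible change. By (8), the truncated term is at most $C\ell^{2L}m^{-1}\varphi_{S_j}(y)$ in absolute value. By (8) and (11), $F_0\ge g_0+\frac12\sum_l\kappa_l\varphi_{S_l}$.

Thus for large $m$, the sum of $F_0$ and the truncated terms lies between $g_0$ and $g_0+\sum_l\varphi_{S_l}$. It does not involve $u$, so this part can be sampled by rejection, with constant acceptance probability.

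With probability $\lambda_k|I_k|$, for each $k\in[2h]$, the sampler instead draws from Lemma C.2(c) with $\varsigma=\sigma/T_l$, and multiplies the response by $a_k$. This produces the $k$-th term of $\phi F_1$, and proves the claim.

**Step 4: the sampler is accurate.** Condition on $u$. Then $\|U^\top x\|^2=t^2+\|V^\top x\|^2$, where $V$ is a uniformly random $(m-1)$-frame in $u^\perp$. By (12) and (13), $\tilde F\approx F+D(t,V^\top x,y)$, where
$$
D(t,g,y)=\sum_{j=1}^h\sum_{i=1}^L\theta_{ji}\big[Q_i(t^2+\|g\|^2)-t^{2i}\big]H_{ji}(y).
$$
This is an even polynomial in $g$, and its mean is zero by the choice of $Q_i$.

We have $\nu_k\ge\frac14\kappa_l\varphi_{S_l}$ and $\varphi_S(y-s)+\varphi_S(y+s)\ge2e^{-s^2/(2S^2)}\varphi_S(y)$. Hence, for every $j\in[h]$,
$$
F(t,y)\ge\tfrac12\kappa_1\,e^{-t^2/(2m^2)}\varphi_{S_j}(y).
$$
Together with $\int H_{ji}^2/\varphi_{S_j}=(2i)!$ and (8), this gives
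$$
\mathbb E_{t,g}\int\frac{D^2}F\,dy\le C\sum_{j,i}\theta_{ji}^2\,m^{2i}\le Cm^{10h}\alpha^{e(w)}.
$$
Apply Lemma C.4 to $F/Z$ and $D/Z$. Its hypothesis holds, since by (10) and the choice of $q$,
$$
nm^2\Lambda^2\le Cd^{1-\varepsilon}m^{12h}=o(d).
$$

Given $(U,u)$, one simulated sample is within $\delta=o(1/n)$ of $\mathsf P_V$ in $L^1$. So $n$ samples are within $n\delta(1+\delta)^n=o(1)$ of $\mathsf P_V^{\otimes n}$. Averaging over $U$, we conclude that given $u$, the simulated data are within $o(1)$ of $\mathsf P^{\otimes n}$ in total variation.

**Step 5: conclusion.** Run the assumed algorithm on the simulated data, without revealing $U$ to it. With probability at least $1/10-o(1)$, its list contains a vector within $1/2$ of $\beta_1=u$. Returning a uniformly random element of the list contradicts Lemma C.1. ∎

### C.2 Proof of Lemma C.1

Let $\bar s=s/\sqrt m$, where $s$ is the CLWE secret. Draw $U$ and put $u=U\bar s$. We first implement the oracle.

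Given $\omega$, let $\lambda=\omega/\sqrt m$ and $N=\lceil\lambda^2\rceil$, and note that $m\le\lambda^2\le4m$. Add $N$ fresh CLWE samples. This gives $(a',\ a'^\top s+e'\bmod1)$, with independent $a'\sim\mathcal N(0,NI_m)$ and $e'\sim\mathcal N(0,Nm^{-2A})$. Accept the result with probability $\exp(-\frac12\|a'\|^2(\lambda^{-2}-N^{-1}))$, and otherwise repeat. The acceptance rate is $(\lambda^2/N)^{m/2}\ge e^{-1/2}$.

Upon acceptance, $a=a'/\lambda$ is standard normal and independent of $e'$, and $a'^\top s=\omega\,a^\top\bar s$. Divide the second entry by $\omega$. Then add Gaussian noise to bring the total noise level to $\varsigma$, which is possible if $A$ is large enough. Finally, set $x=Ua+(I-UU^\top)x'$ with an independent $x'\sim\mathcal N(0,I_d)$. Then $x$ is standard normal and $x^\top u=a^\top\bar s$, as required.

Now suppose that an algorithm finds $\hat u$ with $\|\hat u-u\|\le1/2$, with constant probability. On this event, the unit vector $\hat s$ in the direction of $U^\top\hat u$ satisfies $(\hat s^\top\bar s)^2\ge3/4$.

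Run the procedure after applying a uniformly random orthogonal map to the CLWE vectors $a$, and map its output back. For every fixed $\bar s$, the law of the output is invariant under the orthogonal maps that fix $\bar s$. Therefore
$$
\mathbb E\,\hat s\hat s^\top=\gamma\,\bar s\bar s^\top+\frac{1-\gamma}{m-1}(I-\bar s\bar s^\top),
$$
where $\gamma$ is bounded away from zero. Average $\hat s\hat s^\top$ over polynomially many independent runs. With high probability, the top eigenvector $\tilde s$ is within $m^{-2}$ of $\pm\bar s$.

Draw $m$ fresh samples $(a,\zeta)$. Test whether, for one of the two signs, all the numbers $\zeta\mp\sqrt m\,a^\top\tilde s$ are within $1/10$ of an integer. CLWE samples pass with probability $1-o(1)$, and uniform samples pass with probability at most $2\cdot5^{-m}$. This contradicts Assumption 2.1. ∎

### C.3 Proof of Lemma C.2

The term $j=0$ of $\Xi_\varsigma$ is $\mathbb E[1/\omega]\,\varphi_\varsigma$. Its mass on $[-\varsigma,\varsigma]$ is at least $0.68/(2m)\ge1/(3m)$. In the other terms, substitute $z=j/\omega$. This gives
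$$
\Xi_\varsigma=\mathbb E[1/\omega]\,\varphi_\varsigma+\varphi_\varsigma*f,\qquad f(z)=\frac1{m|z|}\sum_{j\ge1}v_0\Big(\frac j{m|z|}\Big).
$$
At most $2m|z|$ terms of the sum are nonzero, so $f\le2\|v_0\|_\infty$. This proves (a).

The function $f$ is a Riemann sum of the smooth density $v_0$, with mesh $1/(m|z|)$. By Poisson summation, $f(z)=1+O_A((m|z|)^{-A})$ for every $A$. Thus $f-1$ is negligible on $|z|\ge1/2$. Since $\varsigma\le1/d$, the density $\varphi_\varsigma$ has negligible mass outside $[-\frac12,\frac12]$. This proves (b).

For (c), draw $\omega$ and obtain $(x,\zeta)$ from the oracle, with $\zeta\in[0,1/\omega)$. Draw a uniform integer $j$ with $|j|\le\lceil2m\ell\rceil+1$, and set $y=\zeta+j/\omega$. Accept with probability $(m/\omega)\mathbf 1\{|y|\le\ell\}$. The acceptance rate is bounded below by a constant.

Given $(x,\omega)$, the density of $\zeta$ is $\sum_{i\in\mathbb Z}\varphi_\varsigma(\zeta-t-i/\omega)$. So the accepted pair has density proportional to $\phi(x)\mathbf 1\{|y|\le\ell\}\,\Xi_\varsigma(y-t)$. By Poisson summation again,
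$$
\mathbb E_t\,\Xi_\varsigma(y-t)=\mathbb E_\omega\Big[\frac1\omega\sum_{j\in\mathbb Z}\varphi_{\sqrt{1+\varsigma^2}}(y-j/\omega)\Big]=1+O(e^{-m^2}).
$$
Hence the normalizing constant is $2\ell$, up to a negligible error. ∎

### C.4 Proof of Lemma C.3

For $j\in[h]$, let $A_j=\{l\ge j:\ T_l\le S_j/m\}$. This is an interval of indices that starts at $j$. Let $N_j=|A_j|$, and for $l\in A_j$ define
$$
\gamma_{jl}=\frac{T_j^2\prod_{s\in A_j\setminus\{j\}}(T_j^2-T_s^2)}{T_l^2\prod_{s\in A_j\setminus\{l\}}(T_l^2-T_s^2)}.
$$
Then $\gamma_{jj}=1$. A divided difference on $N_j$ nodes annihilates all polynomials of degree at most $N_j-2$. Hence
$$
\sum_{l\in A_j}\gamma_{jl}T_l^{2i}=0\qquad\text{for }1\le i<N_j. \tag{14}
$$
For $s\ne l$, the quantity $|T_l^2-T_s^2|$ lies between $\frac34$ and $1$ times $\max\{T_l^2,T_s^2\}$. So, with $C_h=(4/3)^h$,
$$
|\gamma_{jl}|\le C_h\prod_{s=j}^{l-1}\frac{T_s^2}{T_l^2}\le C_h\frac{T_j^2}{T_l^2}. \tag{15}
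$$

*The clouds.* Choose positive $\kappa_l$ with $C_h\sum_{j<l}\kappa_j\le\kappa_l/2$ and $\sum_l\kappa_l\le1/6$. Define
$$
g_l=\sum_{j:\ l\in A_j}\kappa_j\gamma_{jl}\,\varphi_{S_j}.
$$
For $j<l$ we have $\varphi_{S_j}\le(S_l/S_j)\varphi_{S_l}=(T_l^2/T_j^2)\varphi_{S_l}$. By (15), the terms with $j<l$ therefore sum to at most $\frac12\kappa_l\varphi_{S_l}$ in absolute value. This proves the first part of (8).

*The expansion.* By Taylor's theorem with integral remainder,
$$
\varphi_S(y-s)+\varphi_S(y+s)=2\varphi_S(y)\sum_{i=0}^L\frac{(s/S)^{2i}}{(2i)!}\,\mathrm{He}_{2i}(y/S),
$$
up to an error of $L^1(dy)$ norm at most $C_L|s/S|^{2L+2}$. Apply this with $S=S_j$ and $s=T_lt$ for each $l\in A_j$, and recall that $T_l/S_j\le1/m$. This yields (9), with
$$
\theta_{ji}=\frac{2\kappa_j}{(2i)!}\sum_{l\in A_j}\gamma_{jl}\Big(\frac{T_l}{S_j}\Big)^{2i}.
$$

*The coefficients.* By (15), $|\theta_{ji}|\le Cm^{-2i}$, and so $|\theta_{ji}|m^i\le C/m$. By (14), $\theta_{ji}=0$ for $i<N_j$. For $i\ge N_j$, (15) and the monotonicity of $T_s$ give
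$$
|\gamma_{jl}|\Big(\frac{T_l}{S_j}\Big)^{2i}\le C\Big(\frac{T_l}{S_j}\Big)^{2(i-l+j)}\prod_{s=j}^{l-1}\frac{T_s^2}{S_j^2}\le Cm^{-2(i-N_j)}\prod_{s\in A_j}\frac{T_s^2}{S_j^2}.
$$
Hence $|\theta_{ji}|m^i\le Cm^h\prod_{s\in A_j}T_s^2/S_j^2$.

Finally, the definitions of $T_s$ and $S_j$ give $mT_s/S_j\le Cm^2\alpha^{2w_j-w_s}$. Thus
$$
\prod_{s\in A_j}\frac{T_s^2}{S_j^2}\le\prod_{s=j}^h\min\Big\{1,\frac{mT_s}{S_j}\Big\}^2\le Cm^{4h}\,\alpha^{2\sum_{s=j}^h(2w_j-w_s)_+}\le Cm^{4h}\alpha^{e(w)/2}.
$$
This completes the proof of (8). ∎

### C.5 Proof of Lemma C.4

Under $\mathsf P$, the part of $x$ orthogonal to $u$ is standard normal and independent of $(t,y)$. Put $f_V=D(t,V^\top x,y)/F(t,y)$. Then $\mathbb E_{\mathsf P}f_V=0$ and $\mathbb E_{\mathsf P}f_V^2=\Lambda^2$. Let $V'$ be an independent copy of $V$. By the Cauchy–Schwarz inequality,
$$
\big\|\mathbb E_V\mathsf P_V^{\otimes n}-\mathsf P^{\otimes n}\big\|_1^2\le\mathbb E_{V,V'}\big(1+\mathbb E_{\mathsf P}[f_Vf_{V'}]\big)^n-1. \tag{16}
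$$

The vectors $V^\top x$ and $V'^\top x$ are jointly Gaussian, with cross-covariance $G=V^\top V'$. Their Hermite components of different degrees are uncorrelated, and those of degree $i$ have correlation at most $\|G\|^i$. For fixed $(t,y)$, the polynomial $D$ has no components of degree $0$ or $1$. Since $\|G\|\le1$, it follows that
$$
|\mathbb E_{\mathsf P}[f_Vf_{V'}]|\le\Lambda^2\|G\|^2\le\Lambda^2\sum_{a,b}G_{ab}^2.
$$

Each of the $(m-1)^2$ entries of $G$ is distributed as a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. Its even moments are at most those of $\mathcal N(0,1/(d-1))$. By Jensen's inequality over the entries, the right side of (16) is at most
$$
\mathbb E\exp\big(n\Lambda^2m^2G_{11}^2\big)-1\le\Big(1-\frac{2n\Lambda^2m^2}{d-1}\Big)^{-1/2}-1,
$$
which tends to zero. ∎
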